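\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round,authoryear]{natbib}

\def\hat{\widehat}
\newcommand{\law}{\mathcal{L}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}

\begin{document}

\title{\bf A Short Proof for Instrument and Variable Selection with Nonignorable Nonresponse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
{\bf Abstract}
\end{center}

When an outcome $Y$ has nonignorable nonresponse with response indicator $R$, \citet{chen2025} showed that one variable selection, applied to the observable $Re^Y$, removes the redundant components of a nonresponse instrument. Their theorem consists of two identities between smallest sufficient covariate vectors. We prove both by comparing three conditional distributions of a single covariate. The first identity reduces to one averaging step, and in the second the two sides turn out to be defined by the same equation. No density formula is needed. We assume that each smallest vector is contained in every vector with the same property and, for the second identity, that the propensity is positive. The original proof uses both conditions tacitly, and examples show that neither can be dropped.

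\section{Introduction}

Surveys and clinical studies often lose outcomes for reasons related to the outcomes themselves. Consider a real-valued outcome $Y$, a fully observed covariate vector $X=(X_1,\dots,X_p)$, and an indicator $R$ that is 1 for respondents and 0 for nonrespondents, with $P(R=1)>0$. The nonresponse is nonignorable if the propensity $P(R=1|Y,X)$ varies with $Y$. We write $\law(\cdot|\cdot)$ for a conditional distribution, $\perp$ for independence, and $X_{-k}$ for $X$ without $X_k$. Sub-vectors of $X$ are treated as sets of components.

A common route to identification is to split $X$ into $(U,Z)$, where the instrument $Z$ helps to predict $Y$ given $U$ and satisfies
\begin{equation}\label{excl}
P(R=1|Y,X)=P(R=1|Y,U).
\end{equation}
Estimators for a known instrument were developed by \citet{tang2003}, \citet{wang2014} and \citet{zhao2015}, and searches for an unknown one by \citet{chen2021}, \citet{wang2021} and \citet{zhao2021}. A search based on \eqref{excl} also retains covariates that are useless for predicting $Y$. \citet[Theorem 1]{chen2025} proved that variable selection with the response $Re^Y$ removes exactly these covariates. Related uses of the response indicator together with the observed outcome appear in \citet{ding2011} for dimension reduction and in \citet{wangli2018} for feature screening.

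This paper gives a simpler proof of the theorem of \citet{chen2025}. Their proof, the only earlier one we know, follows the covariates through formulas for the density of $Y$ among respondents and for $P(R=1|X)$. It then inverts one of these formulas, passes to complementary sub-vectors, and makes a separate calculation with the distribution function of $Re^Y$. We condition in the opposite direction, on the outcome. Whether $X_k$ belongs to any of the vectors being compared then becomes a question of whether two of three distributions of $X_k$ coincide, and both identities can be read off at once.

The ingredients are known. The relation $\law(Z|Y,U,R=1)=\law(Z|Y,U)$ is the basis of the pseudo likelihood of \citet{tang2003} and \citet{zhao2015}. Our averaging step is an instance of the rules for conditional independence in \citet{dawid1979}. Examining one coordinate at a time is familiar from \citet{cook2004} and \citet{wangwang2017}. Our contribution is the short argument that combines them, which does not rely on any result from these papers.

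Section 2 describes the preliminary instrument, and Section 3 states the theorem and its consequence for selection consistency. Section 4 examines the two conditions. The proofs are in the Appendix.

\section{Instrument Selection}

Let $Z_S$ consist of the covariates $X_k$ that can be left out of the propensity, that is,
\begin{equation}\label{single}
R\perp X_k\mid Y,X_{-k},
\end{equation}
and let $U$ consist of the other covariates. We use only that each component of $Z_S$ satisfies \eqref{single}. Our results therefore also hold with $Z_S$ replaced by any $Z$ satisfying \eqref{excl}.

Under a parametric model for $\law(Y|X)$, \citet{chen2021} constructed an estimator $\hat Z_S$ from a sample of size $N$. Under the regularity conditions of their Theorem 1,
\begin{equation}\label{first}
P(\hat Z_S=Z_S)\to1\quad\text{as }N\to\infty;
\end{equation}
see also \citet[Section 2]{chen2025}. Property \eqref{first} enters only as a hypothesis of Theorem \ref{cons}. Theorem \ref{main} involves neither an estimator nor a parametric model.

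\section{Variable and Instrument Selection}

Following \citet{chen2025}, define $X_*$, $X_A$, $X_B$ and $X_C$ as the sub-vectors $W$ of smallest dimension with the respective properties
\begin{equation}\label{defs}
\begin{array}{ll@{\qquad}ll}
X_*: & Y\perp X\mid W, & X_A: & Y\perp X\mid W,R=1,\\[1mm]
X_B: & R\perp X\mid W, & X_C: & Re^Y\perp X\mid W.
\end{array}
\end{equation}
Each property says that a conditional distribution given $X$ is a function of $W$, so it persists when $W$ is enlarged. The target is $Z_*=X_*\cap Z_S$, the part of the instrument that matters for $Y$. Its definition involves missing outcomes, whereas $X_C$ involves only observed variables.

We use the following conditions.
\begin{enumerate}[(C1)]
\item Each of $X_*$, $X_A$, $X_B$ and $X_C$ is contained in every sub-vector that has its property in \eqref{defs}.
\item $P(R=1|Y,X)>0$ almost surely.
\end{enumerate}
These conditions are not displayed in \citet{chen2025}, but the proof there uses both. It uses (C1), for example, to conclude $X_B\subset X_C$ from $P(R=0|X)=P(R=0|X_C)$. It uses (C2) when it divides by the propensity in its equation (15). Section 4 shows that the statement is false if either condition is omitted.

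\begin{Theorem}[\citealp{chen2025}]\label{main}
Under (C1), $X_C=X_A\cup X_B$. If (C2) also holds, then $Z_*=X_C\cap Z_S$.
\end{Theorem}

Let $\hat X_C$ be an estimator of $X_C$ computed from observations of $(Re^Y,X)$, and let $\hat U$ be the complement of $\hat Z_S$ in $X$. Put $\hat Z_*=\hat X_C\cap\hat Z_S$ and $\hat X_S=(\hat U,\hat Z_*)$. The next result gives Theorem 2 of \citet{chen2025}, in which the conditions of \citet{chen2021} serve to guarantee \eqref{first}.

\begin{Theorem}\label{cons}
Suppose that (C1), (C2) and \eqref{first} hold, and that $P(\hat X_C=X_C)\to1$. Then
\begin{enumerate}[(i)]
\item $P(\hat Z_*=Z_*)\to1$;
\item $P\{\hat X_S=(U,Z_*)\}\to1$, and $P(\hat X_S=X_*)\to1$ whenever $U\subset X_*$.
\end{enumerate}
\end{Theorem}

\section{Discussion of the Conditions}

Nothing in this section is needed for the proofs of Theorems \ref{main} and \ref{cons}. We first record a sufficient condition for (C1), a form of the well-known intersection property \citep{pearl1988}.

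\begin{Proposition}\label{prod}
If (C2) holds and the distribution of $X$ has the same null sets as the product of its marginals, then (C1) holds.
\end{Proposition}

In particular, both conditions hold for a logistic propensity with independent or nondegenerate normal covariates.

\subsection{Example 1: A Propensity That Vanishes}

Let $p=1$, let $X$ be uniform on $\{1,2\}$, let $R$ be Bernoulli$(1/2)$ and independent of $X$, and set $Y=(1-R)X$. Condition (C1) is automatic for $p=1$. Since $R$ is the indicator of $Y=0$, we have $Z_S=X$. The distribution of $Y$ depends on $X$, so $Z_*=X$. However, $Re^Y=R$ is independent of $X$, so $X_C=\varnothing$. Hence the second identity can fail without (C2).

\subsection{Example 2: An Interaction Listed as a Covariate}

Let $X_1,X_2$ be Bernoulli$(1/2)$ and $X_4,\varepsilon$ be standard normal, all independent. Set
\[
X_3=X_1X_2,\qquad Y=X_3+X_4+\varepsilon,\qquad P(R=1|Y,X)=(1+X_1+X_2)/4 .
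\]
Then (C2) holds and $Z_S=(X_3,X_4)$. The sub-vectors of smallest dimension in \eqref{defs} are unique:
\[
X_*=X_A=(X_3,X_4),\qquad X_B=(X_1,X_2),\qquad X_C=(X_1,X_2,X_4).
\]
The covariate $X_3$ belongs to $X_A$ and to $Z_*$ but not to $X_C$, so both identities fail. Thus (C1) cannot be dropped, or even weakened to uniqueness of the sub-vectors of smallest dimension.

\section{Conclusion}

Under (C1) and (C2), a component of the instrument is redundant for $Y$ and redundant for $Re^Y$ for one and the same reason: its distribution given the other covariates does not change when we also condition on $R=1$ and on $Y$. The argument uses only that $Re^Y$ is a one-to-one function of $Y$ among respondents and takes one further value among nonrespondents. Any other coding with this property, including one for a vector outcome, would work equally well. We have not reconsidered the consistency of $\hat Z_S$ and $\hat X_C$, or the later model selection steps of \citet{chen2025}, which rest on \citet{fang2016}.

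\section*{Appendix: Proofs}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $k$ and let $W=X_{-k}$. By (C1), $X_k$ lies outside one of the four vectors in \eqref{defs} exactly when $W$ has the corresponding property. Put
\[
F_0=\law(X_k|W),\qquad F_1=\law(X_k|W,R=1),\qquad F_2=\law(X_k|W,Y,R=1),
\]
and read equalities between these as holding almost surely on $\{R=1\}$. Then
\begin{align*}
X_k\notin X_A&\iff F_2=F_1,\\
X_k\notin X_B&\iff F_1=F_0,\\
X_k\notin X_C&\iff F_2=F_0.
\end{align*}
The first equation is the definition of $X_k\perp Y\mid W,R=1$. The other two are the definition $\law(X_k|W,D)=F_0$ of $X_k\perp D\mid W$, for $D=R$ and $D=Re^Y$, restricted to $\{D\neq0\}=\{R=1\}$. The restriction loses nothing: if equality holds for $D\ne0$, the law of total probability leaves $P(D=0|W)\{\law(X_k|W,D=0)-F_0\}=0$.

Since $F_1=E(F_2|W,R=1)$ and $F_0$ depends only on $W$, the third equation is equivalent to the first two together. Hence $X_C=X_A\cup X_B$.

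If $X_k\in Z_S$, then $F_2=\law(X_k|W,Y)$ by \eqref{single}. By (C2), functions of $(Y,X)$ that agree almost surely on $\{R=1\}$ agree almost surely. So the third equation is also the statement $X_k\perp Y\mid W$, that is, $X_k\notin X_*$. Hence $X_C\cap Z_S=X_*\cap Z_S=Z_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
The event $\{\hat Z_S=Z_S,\ \hat X_C=X_C\}$ has probability tending to 1. On it, $\hat U=U$ and, by Theorem \ref{main}, $\hat Z_*=Z_*$. If $U\subset X_*$, then $X_*=U\cup(X_*\cap Z_S)=(U,Z_*)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prod}]
Each property in \eqref{defs} says that certain conditional probabilities $g(X)$ are almost surely functions of $W$. By the assumptions, the distributions of $X$ with and without conditioning on $R=1$ have the same null sets as a product measure, so we may work under that measure. Suppose that $g(X)=g_1(W_1)=g_2(W_2)$ almost surely. Then $g(X)=E\{g_1(W_1)|W_2\}$, which by independence of the components is a function of $W_1\cap W_2$. Each property is thus preserved by intersections, so a sub-vector of smallest dimension with that property is contained in all the others.
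\end{proof}

\end{document}
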